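# How Much Computation Does Stable Graph Canonization Need? Tight Trade-offs under Near-Exponential Ring-LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical node labels let a graph neural network (GNN) distinguish all graphs, but one edge edit can change the canonical form drastically. This paper determines how far computation can reduce this instability on simple uncolored graphs with $n$ nodes. For every $0<\alpha<1$ we give a canonization that uses a shared random seed, runs in time $2^{O(n^\alpha)}$, and changes at most $n^{2-\alpha+o(1)}$ adjacencies per edit in expectation. We prove that the exponent $2-\alpha$ is optimal if Ring-LWE in dimension $m$ needs time $2^{m^{1-o(1)}}$. This conditional lower bound applies to every invariant Euclidean representation that does not contract the Frobenius graph distance, whose optimal stability constant therefore has exponent $1-\alpha/2$. We also treat a quantitative form of universal graph canonization, where the labels may depend on a dataset of at most $2^{n^{o(1)}}$ graphs. Under the same assumption its optimal exponent is $2-2\alpha$.

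## 1 Introduction

Message passing GNNs cannot distinguish all non-isomorphic graphs. Graph canonization removes this limitation: canonical labels, used as positional encodings, determine the graph up to isomorphism.

Dong et al. (2024) showed that this expressivity has a cost. Canonizers based on individualization and refinement can give unrelated labels to nearly identical graphs. As a remedy they proposed universal graph canonization, which chooses labels consistently across a dataset, and they solved it when the nodes come with suitable global identifiers.

Their work raises two questions. Could a better algorithm make canonization stable at an acceptable cost? And how much does access to the dataset help when there are no identifiers? These questions concern more than the complexity of isomorphism, since some canonical form can be computed in quasipolynomial time (Babai, 2019).

We answer both questions for every time budget $2^{O(n^\alpha)}$ with $0<\alpha<1$. The *stretch* of a canonization is the largest expected number of adjacencies of the canonical form that one edit changes. The following table gives the optimal values up to factors $n^{o(1)}$. The upper bounds are unconditional and use randomness. The lower bounds assume near-exponential hardness of Ring-LWE (Assumption 2.5).

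| Quantity | Optimum in time $2^{O(n^\alpha)}$ |
|---|---|
| Stretch of graph canonization | $n^{2-\alpha}$ |
| Stability constant of a non-contracting invariant representation | $n^{1-\alpha/2}$ |
| Stretch of universal graph canonization, on at most $2^{n^{o(1)}}$ graphs | $n^{2-2\alpha}$ |

Every canonization has stretch at most $n^2$. So, under the assumption, no quasipolynomial-time method improves on the trivial bound by any power of $n$, whatever paradigm it follows.

This paper makes three contributions. 1) We construct a canonization whose stretch decreases in proportion to the logarithm of its running time, up to logarithmic factors. 2) We prove a matching conditional lower bound for all non-contracting invariant representations. Any better representation would break Ring-LWE after being evaluated on just two graphs. 3) We give an algorithm and a matching conditional lower bound for universal graph canonization. Together these show that access to the dataset doubles the saving in the exponent.

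### 1.1 Other Related Works

Dym et al. (2024) proved that several group actions have no continuous canonization, and Sverdlov et al. (2026) related the regularity of a canonization to generalization bounds. For multisets, Berger et al. (2022) obtained assignments with polylogarithmic switching cost. These works do not bound the time needed to canonize graphs stably.

The closest earlier results concern pairs of graphs. In time $2^{O(n^\alpha)}$, the algorithm of Arora et al. (2002) approximates edit distance with additive error $n^{2-\alpha/2+o(1)}$. In the same time, Dahan et al. (2026) distinguish isomorphic graphs from graphs at distance $n^{2-\alpha+o(1)}$. Our algorithm attains the latter quantity as the Lipschitz constant of a canonical form. Dahan et al. and Pikhurko and Verbitsky (2026) prove lower bounds against the Weisfeiler–Leman hierarchy. O'Donnell et al. (2014) prove hardness of robust isomorphism for sparse graphs under a random 3XOR hypothesis. We know of no published tight trade-off between time and stability.

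Several of our tools have established sources.

- The algorithm uses anchor nodes (Borgs et al., 2010), the usual $\varepsilon$-net argument for neighborhoods (see Dahan et al., 2026), bit sampling (Indyk and Motwani, 1998) and min-hashing (Broder, 1997).
- Encoding linear equations in graphs goes back to Cai et al. (1992).
- Our Fourier argument follows the approach of Khot and Naor (2006) to quotient metrics. Aharonov and Regev (2005) use short dual vectors in a related way.
- We also use expander codes (Sipser and Spielman, 1996) and modulus switching (see Brakerski et al., 2013).

## 2 Graph Canonization and Stability under a Time Budget

This section defines stability and states the trade-off for methods that see one graph at a time. Graphs are simple and uncolored and have $n\ge2$ nodes.

### 2.1 Graph Distance and Stable Representations

The *cost* of a bijection $\pi:V(G)\to V(H)$ is $|\pi(E(G))\triangle E(H)|$. The edit distance $d(G,H)$ is the minimum cost. On uncolored graphs, the Frobenius distance used by Dong et al. equals $\sqrt{2d(G,H)}$.

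We allow a random seed $r$ whose distribution depends only on $n$. It is drawn once and shared by all graphs. Running times include drawing the seed, and deterministic methods are a special case.

**Definition 2.1 (Canonization).** A *canonization* assigns to each seed $r$ and graph $G$ an injective labeling $\rho_r(\cdot\,|G):V(G)\to\mathbb N$, such that the labeled edge set $F_r(G)$ depends only on $r$ and the isomorphism class of $G$. It has *stretch* $L$ if
$$\mathbb E_r|F_r(G)\triangle F_r(H)|\le L\,d(G,H)\qquad\text{for all }G,H.$$

By the triangle inequality it suffices to check this when $d(G,H)=1$. For any injective labelings of two graphs, the labeled edge sets satisfy
$$|F(G)\triangle F(H)|\ge d(G,H).\tag{1}$$
Indeed, match the nodes with equal labels and complete this to a bijection. That bijection preserves every common labeled edge.

The stability constant of a vector representation can be made arbitrarily small by rescaling. We fix the scale by making expressivity quantitative.

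**Definition 2.2 (Representation).** A *representation* is a family of isomorphism-invariant maps $g_r$ from graphs to Euclidean space. It has *stretch* $L$ if $\mathbb E_r\|g_r(G)-g_r(H)\|^2\le L\,d(G,H)$ for all $G,H$. It is *expressive* if $\|g_r(G)-g_r(H)\|^2\ge d(G,H)$ for all $r,G,H$.

For deterministic $g$, the number $\sqrt L$ is the stability constant of $\sqrt2g$ in the sense of Dong et al. An algorithm computes a representation by listing its nonzero coordinates as rationals. By (1), the indicator vector of $F_r(G)$ is an expressive representation with the same stretch as the canonization.

### 2.2 GNNs with Stable Graph Canonization

**Theorem 2.3.** For $1\le t\le n$ there is a canonization with labels in $[n]$, running time $n^{O(t)}+2^{\operatorname{polylog}n}$, and stretch
$$O\!\left(n\log^2n+\frac{n^2\log n}{t}\right).$$
In particular, for $0<\alpha<1$, time $2^{O(n^\alpha)}$ suffices for stretch $O(n^{2-\alpha}\log^3n)$.

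Using several seeds turns the bound in expectation into a guarantee for all pairs of graphs.

**Corollary 2.4.** Let $0<\alpha<1$. There is a one-layer GNN $g$ with seeded canonical positional encodings, computable in total time $2^{O(n^\alpha)}$, such that with probability at least $1-2^{-n^2}$, all pairs $G,H$ satisfy
$$\sqrt{d(G,H)}\le\|g(G)-g(H)\|\le O\big(n^{1-\alpha/2}\log^{3/2}n\big)\sqrt{d(G,H)}.$$

We prove Theorem 2.3 and Corollary 2.4 in Appendix A. The algorithm sorts nodes by their adjacencies to $t$ anchor nodes and selects the anchors in rounds. Later rounds are more sensitive to an edit, but they affect only finer details of the output. These two effects balance.

For the lower bound, let $m$ be a power of two, $h=(\log_2m)^2$, and $R_q=\mathbb Z_q[X]/(X^m+1)$. An algorithm *solves* $\mathrm{RLWE}_c$ if, for all large $m$, all $q\ge m^c$ and all $a_1,\dots,a_h\in R_q$, it behaves as follows on input $q,(a_i),(y_i)$:

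- It accepts with probability at least $2/3$ whenever $y_i=a_is+e_i$ for all $i$, where all coefficients of $s$ and of the $e_i$ have absolute value at most $m^2$.
- It accepts with probability at most $1/3$ when the $y_i$ are independent and uniform in $R_q$.

**Assumption 2.5 (Near-exponential Ring-LWE).** There are no constants $c,\delta>0$ for which a randomized algorithm solves $\mathrm{RLWE}_c$ in time $2^{m^{1-\delta}}\operatorname{poly}(\log q)$.

A solver must handle all $a_i$ and all short $s,e_i$. The assumption therefore follows from $2^{m^{1-o(1)}}$-hardness of the usual short-secret Ring-LWE problem (Lyubashevsky et al., 2013) at polynomial modulus-to-noise ratios. Attacks with running time $2^{O(m/\log\log m)}$, such as those of Gao et al. (2026) for very small errors, are consistent with it.

**Theorem 2.6.** Suppose Assumption 2.5 holds, and let $0<\alpha<1$ and $\varepsilon>0$. No expressive representation computable in time $2^{O(n^\alpha)}$ has stretch $O(n^{2-\alpha-\varepsilon})$. In particular, no canonization with this running time does.

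We prove Theorem 2.6 in Appendix E, using the graphs of Section 4.

## 3 Universal Graph Canonization under a Time Budget

Dong et al. ask for labels that agree on all common subgraphs in a dataset. We use a quantitative relaxation that makes sense for every dataset.

**Definition 3.1 (Universal graph canonization).** A *universal canonization* is a randomized algorithm that receives $n$-node graphs $G_1,\dots,G_N$ and outputs an injective labeling of each. It has *stretch* $L$ if the labeled edge sets satisfy $\mathbb E|F_i\triangle F_j|\le L\,d(G_i,G_j)$ for every dataset and all $i,j$.

**Theorem 3.2.** For $1\le t\le n$ and $N\ge2$ there is a universal canonization with running time $\operatorname{poly}(N)\,n^{O(t)}2^{\operatorname{polylog}n}$ and stretch $O((n/t)^2\log n\log N)$. In particular, for $0<\alpha<1$, time $\operatorname{poly}(N)\,2^{O(n^\alpha)}$ suffices for stretch $O(n^{2-2\alpha}\log^3n\log N)$.

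**Theorem 3.3.** Suppose Assumption 2.5 holds, and let $0<\alpha<1$ and $\varepsilon>0$. Even for $N=2$, no universal canonization running in time $2^{O(n^\alpha)}$ has stretch $O(n^{2-2\alpha-\varepsilon})$.

We prove these theorems in Appendices B and E. As an example, with time $2^{O(\sqrt n)}$ and a dataset of polynomial size, stretch $n^{1+o(1)}$ is attainable. Without the dataset, the assumption rules out every exponent below $3/2$.

## 4 Hard Graph Families

Theorem 3.2 approximates edit distance within a factor $n^{2-2\alpha+o(1)}$ in time $2^{O(n^\alpha)}$. Hence Theorem 2.6 cannot be proved simply by treating a stable canonization as an approximation algorithm. We will construct pairs of graphs that every stable representation must place, on average, as close as if they differed by only polylogarithmically many edits.

For $x\in\mathbb Z_Q$, let $|x|_Q$ be the smallest absolute value of a representative of $x$. For a vector over cyclic groups, $|\cdot|_1$ and $|\cdot|_\infty$ denote the sum and the maximum of these values. The $j$-th unit vector is $\mathbf 1_j$.

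The first lemma stores a counter with up to $b^2$ states on $2b$ nodes, and ties many counters to a linear system.

**Lemma 4.1.** Let $h\ge6$ and $b\ge h^3$ be integers, and let $Q$ be squarefree with all prime factors at most $h$. Consider a homogeneous linear system over $\mathbb Z_Q$ with at most $S$ unknowns and at most $S$ equations. Suppose that each equation has at most three unknowns and that each unknown occurs in at most three equations.

For each of the first $J$ unknowns, fix a divisor $Q_j=Q_j'Q_j''\ge2$ of $Q$ with $Q_j',Q_j''\le b$. Put $Z=\prod_{j\le J}\mathbb Z_{Q_j}$. For an assignment $x$, put $\bar x=(x_j\bmod Q_j)_{j\le J}$, and let $\operatorname{viol}(x)$ be the number of equations that $x$ violates.

Then there are graphs $G_z$, $z\in Z$, on $n=20h^2Sb$ nodes, each computable in time $\operatorname{poly}(n)$, such that:

(a) $G_z\simeq G_{z+\bar x}$ for every solution $x$.

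(b) $d(G_z,G_{z+\mathbf 1_j})\le2$.

(c) For all $z,z'$, some assignment $x$ satisfies
$$b^2\operatorname{viol}(x)+|z'-z-\bar x|_1\le15h^6\,d(G_z,G_{z'}).$$

The second lemma applies this construction to a Ring-LWE matrix together with an expander code.

**Lemma 4.2.** Fix a rational $\beta\in(0,1)$ and put $c=\lceil8+3/\beta\rceil$. Let $m$ be a large power of two, $h=(\log_2m)^2$ and $M=hm$. There are efficiently computable parameters
$$m^c\le Q\le m^{O(1)},\qquad n=m^{1/\beta+o(1)},\qquad\Theta=n^{2-\beta-o(1)}$$
with the following property.

Let $B\in\mathbb Z_Q^{M\times m}$ be a stack of $h$ Toeplitz matrices of size $m\times m$. Call $y\in\mathbb Z_Q^M$ *planted* if $y=Bs+e$ for some $s$ and some $e$ with $|e|_\infty\le4m^{3-c}Q$. After randomized preprocessing in time $\operatorname{poly}(m)$, one can compute from any $y\in\mathbb Z_Q^M$ an $n$-node graph $H_y$ in time $\operatorname{poly}(m)$. With probability $1-o(1)$ over the preprocessing, the following hold.

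(i) For every $w$, all but a $2^{-M}$ fraction of the vectors $y$ satisfy $d(H_w,H_{w+y})>\Theta$.

(ii) If $y$ is planted, then $d(H_w,H_{w+y})\le6h^2M$ for every $w$.

(iii) If $y$ is planted, $w$ is uniform, and $g$ is any representation of stretch $L$, then
$$\mathbb E_{w,r}\|g_r(H_w)-g_r(H_{w+y})\|^2\le2^{15}h^3L.$$

We prove Lemma 4.1 in Appendix C and Lemma 4.2 in Appendix D. Part (iii) improves on the bound implied by (ii) by a factor $n^{\beta-o(1)}$. This factor accounts for the gap between Theorems 2.6 and 3.3.

## 5 Conclusion and Discussions

Under near-exponential Ring-LWE, running time determines the optimal trade-off between expressivity and stability up to factors $n^{o(1)}$. In time $2^{O(n^\alpha)}$, the stretch exponent is $2-\alpha$ for methods that process graphs separately and $2-2\alpha$ for methods that see the dataset. The instability observed by Dong et al. thus extends, in the worst case, to every efficient canonization. Their proposal to use the whole dataset gives a provable advantage, although in quasipolynomial time it too cannot save a power of $n$.

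The bounds concern worst-case graphs and do not preclude stable labels on structured data such as gene networks. Our algorithms use randomness and are not meant to be practical. It remains open whether the same exponents follow from an assumption on unstructured lattices, since our reduction needs near-linear circuits for multiplication by the public matrix.

## A Proof of Theorem 2.3 and Corollary 2.4

We use the theorem of Babai (2019): a canonical form of a graph, together with an isomorphism onto it, can be computed deterministically in time $2^{\operatorname{polylog}n}$. For matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Preliminary 1: Anchors.** Let $G$ have node set $V$ and adjacency matrix $A$. For $U=(u_1,\dots,u_\ell)\in V^\ell$, the *profile* of a node $v$ is $(A_{vu_1},\dots,A_{vu_\ell})$. Call $U$ *good* if any two nodes with equal profiles have neighborhoods that differ in at most $5n\ln n/\ell$ nodes.

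Two nodes whose neighborhoods differ more than this have equal profiles with probability at most $n^{-5}$ when $U$ is uniform. So a uniform $U$ is good with probability at least $1-n^{-3}$.

Suppose that $U$ is good and that $P$ is a doubly stochastic matrix supported on pairs of nodes with equal profiles. Then $\|A-PA\|_1\le5n^2\ln n/\ell$. Also $\|PA-PAP^T\|_1\le\|A-AP^T\|_1=\|A-PA\|_1$. Hence
$$\|A-PAP^T\|_1\le10n^2\ln n/\ell.\tag{2}$$

**Preliminary 2: Sketches.** We may assume $t=2^J$. Put $t_j=2^j$ for $0\le j\le J$. For $U\in V^t$, sort the nodes lexicographically by profile, breaking ties by node index. Let $A_U$ be the reordered adjacency matrix.

Nodes that agree in their first $t_j$ profile bits form an interval in this order. These intervals divide $A_U$ into blocks. Let $W_j(U)\in[0,1]^{n\times n}$ be obtained by replacing each block by its average. This matrix depends only on the first $t_j$ anchors, and it is unchanged by isomorphisms of the pair $(G,U)$. If those anchors form a good tuple, (2) gives
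$$\|A_U-W_j(U)\|_1\le10n^2\ln n/t_j.\tag{3}$$

The random sketch $s_j$ consists of $nt_j$ independent tests. Each test picks a uniform entry $(a,a')\in[n]^2$ and a uniform threshold $\theta\in[0,1)$, and reports whether $W_{aa'}>\theta$. Therefore
$$\Pr[s_j(W)=s_j(W')]=\big(1-\|W-W'\|_1/n^2\big)^{nt_j}.\tag{4}$$
The *level-$j$ signature* of $U$ is $\sigma_j(U)=(s_0(W_0(U)),\dots,s_j(W_j(U)))$.

**The algorithm.** A *ticket* is a pair $(\sigma,i)$ of a possible signature and an integer $1\le i\le n^t$. The seed consists of the sketches and, for each level, a uniformly random order on the tickets. All these choices are independent.

First replace the input by Babai's canonical form. Start with all $n^t$ tuples alive. In round $j=0,\dots,J$, do the following.

1. For each level-$j$ signature $\sigma$ held by $k\ge1$ living tuples, issue the tickets $(\sigma,1),\dots,(\sigma,k)$.
2. Select the issued ticket that comes first in the order for level $j$.
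3. Keep alive only the tuples with the selected signature.

If the last selected ticket is $(\sigma,i)$, let $U$ be the $i$-th surviving tuple in lexicographic order. Output the labeling that gives $A_U$. The initial use of Babai's form makes this a canonization for every seed.

***Proof.* (Part one: Stability.)** Let $d(G,G')=1$, and mark the objects belonging to $G'$ with primes. Let $c_j(\sigma)$ be the number of tuples in $V^t$ with level-$j$ signature $\sigma$. At level $-1$ there is one empty signature, with count $n^t$.

Fix the sketches. In every round the selected ticket is uniform among those issued. By induction, round $j$ selects $\sigma$ with probability $c_j(\sigma)/n^t$, and the final tuple $U$ is uniform in $V^t$.

Both runs select a given signature $\tau$ at level $j-1$ with probability at most $c_{j-1}(\tau)/n^t$. Given this, let $T,T'$ be their ticket sets in round $j$. They select different tickets only if the first ticket of $T\cup T'$ lies in $T\triangle T'$. This has probability
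$$\frac{|T\triangle T'|}{|T\cup T'|}\le\frac1{c_{j-1}(\tau)}\sum_{\sigma\text{ extending }\tau}|c_j(\sigma)-c'_j(\sigma)|.$$
Summing over $\tau$, the selected signatures first differ at level $j$ with probability at most
$$\delta_j=n^{-t}\sum_\sigma|c_j(\sigma)-c_j'(\sigma)|.$$

The counts are isomorphism invariants. To bound $\delta_j$ we may therefore put $G$ and $G'$ on one node set, where they differ in one pair, and use the same uniform tuple $\tilde U$ in both.

With probability at least $1-2t_j/n$, the first $t_j$ anchors avoid both ends of that pair. In that case the first $t_j$ profile bits of every node agree in the two graphs. Thus $\|W_i(\tilde U)-W_i'(\tilde U)\|_1\le2$ for all $i\le j$. By (4), averaging over the sketches gives
$$\mathbb E\delta_j\le2\Pr[\sigma_j(\tilde U)\ne\sigma'_j(\tilde U)]\le2\Big(\frac{2t_j}n+\sum_{i\le j}\frac{2t_i}n\Big)\le\frac{12t_j}n.\tag{5}$$

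Next we exclude two bad events at each level $j$.

- Some matrices $W_j(\cdot)$ and $W'_j(\cdot)$ at distance more than $5n\ln n$ have equal sketches. There are at most $n^{2t_j}$ pairs of such matrices, and by (4) each collides with probability at most $n^{-5t_j}$.
- The first $t_j$ anchors of one of the final tuples $U,U'$ do not form a good tuple. Each final tuple is uniform, so this has probability at most $2n^{-3}$.

The bad events have total probability at most $3(J+1)n^{-3}$. If none occurs and the selected signatures agree at level $j$, then (3) gives
$$\|A_U-A'_{U'}\|_1\le20n^2\ln n/t_j+5n\ln n\le25n^2\ln n/t_j.$$
So a first disagreement at level $j$ costs at most $50n^2\ln n/t_j$. For $j=0$ this bound is trivial. Together with (5),
$$\mathbb E\|A_U-A'_{U'}\|_1\le\sum_{j=0}^J\frac{12t_j}n\cdot\frac{50n^2\ln n}{t_j}+\frac{25n^2\ln n}t+O(1).$$
This is the claimed stretch.

***Proof.* (Part two: Running time.)** Only the seed needs attention. All entries of $W_j(U)$ are multiples of $(n!)^{-2}$, so the thresholds may be restricted to such multiples.

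Each ticket fits in $8n^2$ bits and can be viewed as an element of the field of size $2^{8n^2}$. At each level, order the tickets by their values under a uniform polynomial of degree less than $2n^t$ over this field, breaking ties by a fixed rule. The values on $T\cup T'$ are independent and uniform, and a tie has probability at most $n^{-3}$. The two runs can thus be coupled with the runs analyzed above, except with probability $(J+1)n^{-3}$. This adds $O(1)$ to the stretch.

Everything after Babai's algorithm now takes time $n^{O(t)}$. Taking $t=\Theta(n^\alpha/\log n)$ gives the last assertion of Theorem 2.3. ∎

***Proof of Corollary 2.4.*** Let $L=O(n^{2-\alpha}\log^3n)$ be the stretch just obtained, and draw $n^4$ independent seeds. Fix two graphs that differ in one pair. By Hoeffding's inequality, the average of $|F_r(G)\triangle F_r(G')|$ over the seeds exceeds $L+n$ with probability at most $e^{-2n^2}$. There are at most $2^{n^2}$ such pairs of graphs on $[n]$.

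Hence, with probability at least $1-2^{-n^2}$, the triangle inequality and (1) place this average between $d(G,H)$ and $(L+n)d(G,H)$ for all $G,H$. Let $g(G)$ be the concatenation of the indicator vectors of the sets $F_r(G)$, scaled by $n^{-2}$. Then $\|g(G)-g(H)\|^2$ equals this average.

Each indicator vector is the upper triangle of
$$\sum_v\mathbf 1_{\rho_r(v|G)}\Big(\sum_{u\sim v}\mathbf 1_{\rho_r(u|G)}\Big)^T.$$
This is one message passing layer on one-hot labels, followed by a sum readout. ∎

## B Proof of Theorem 3.2

***Proof.* (Part one: Two graphs.)** We may assume that $t$ is an integer. Given $G$ and $H$, return the cheapest of the following bijections.

1. One arbitrary bijection.
2. For each set $F$ of at most $t$ node pairs, an isomorphism from $G$ to $H\triangle F$, if one exists.
3. For each $\ell\le t$, each $U\in V(G)^\ell$, each $U'\in V(H)^\ell$ and each set $F$ of at most $4t$ node pairs, one profile-preserving bijection from $(G,U)$ to $(H\triangle F,U')$, if one exists.

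This takes time $n^{O(t)}2^{\operatorname{polylog}n}$. Let $k=d(G,H)$. We show that the returned cost is $O(k(n/t)^2\log n)$.

If $k\le t$, step 2 finds an optimal bijection. If $k>tn$, every bijection has cost at most $n^2<kn/t$.

Otherwise put $\ell=\min(t,\lfloor tn/k\rfloor)\ge1$, and identify the node sets through an optimal bijection. For uniform $U\in V^\ell$, let $F$ consist of the pairs that meet $U$ and on which $G$ and $H$ differ. Then $\mathbb E|F|\le2k\ell/n\le2t$. By Markov's inequality and Preliminary 1 of Appendix A, some $U$ is good for $G$ and has $|F|\le4t$.

For this $U$ and $F$, and $U'=U$, every node has the same profile in $G$ and in $H\triangle F$. Step 3 therefore finds a permutation that preserves the profiles of $G$. By (2), its cost is at most $k+5n^2\ln n/\ell$. If $\ell=t$, then $n^2/\ell\le k(n/t)^2$ because $k>t$. Otherwise $\ell\ge tn/(2k)$, so $n^2/\ell\le2kn/t$.

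***Proof.* (Part two: Datasets.)** Run Part one on all pairs. It recognizes isomorphic graphs, which we merge. Let $\tilde d$ be the shortest-path metric of the computed costs. Then $\tilde d\le O((n/t)^2\log n)\,d$. Composing bijections along shortest paths gives, for all $i,j$, a bijection of cost at most $\tilde d(i,j)$.

We use the theorem of Fakcharoenphol et al. (2004), with Steiner points removed by Gupta (2001). For any metric $\tilde d$ on at most $N$ points, one can sample in polynomial time a weighted tree on these points whose path metric satisfies $d_T\ge\tilde d$ and $\mathbb E\,d_T(i,j)\le O(\log N)\,\tilde d(i,j)$.

Label one graph arbitrarily, and transport its labels along the tree edges using the bijections above. The triangle inequality gives $|F_i\triangle F_j|\le d_T(i,j)$. Taking expectations proves the first assertion, and $t=\Theta(n^\alpha/\log n)$ gives the second. ∎

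## C Proof of Lemma 4.1

**Construction.** The graph consists of a *core*, which is divided into cells, and a *frame*. Every core node has a value. Put $\mu=\lfloor b/h^3\rfloor$, so that $b\le2h^3\mu$.

*Variable cells.* For each unknown $i$ and each prime $p\mid Q$, take three cells $C_{i,p},C'_{i,p},C''_{i,p}$. Each has $\mu$ nodes of every value in $\mathbb Z_p$. Join nodes of equal value between $C_{i,p}$ and $C'_{i,p}$, and between $C'_{i,p}$ and $C''_{i,p}$. Join the nodes of value $a$ in $C''_{i,p}$ to those of value $a+1$ in $C_{i,p}$.

*Equation cells.* For each equation and each prime $p\mid Q$, take one cell. Its values are the solutions of that equation modulo $p$, in its at most three unknowns, and it has $\mu$ nodes per value. For every unknown $i$ of the equation, join each node to the nodes of $C_{i,p}$ whose value equals its $i$-entry.

*Counter cells.* For $j\le J$, take cells $X_j=\mathbb Z_{Q'_j}$ and $Y_j=\mathbb Z_{Q''_j}$, with one node per value. For each prime $p\mid Q'_j$, join $u\in X_j$ to the nodes of value $u\bmod p$ in $C_{j,p}$. Do the same for $Y_j$ and the primes dividing $Q_j''$.

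Since $Q$ is squarefree, the Chinese remainder theorem identifies $X_j\times Y_j$ with $\mathbb Z_{Q_j}$. Join the pairs that lie in
$$z_j+I_j,\qquad\text{where }I_j=\{0,\dots,\lfloor Q_j/2\rfloor-1\}.$$
These are the only edges that depend on $z$.

There are $R\le5hS$ cells. Each has at most $b$ nodes and is linked to at most $h$ other cells. Thus the core has maximum degree at most $hb$.

*Frame.* The remaining nodes number more than $2hb(R+1)$, and we make them a clique. Number the cells $1,\dots,R$, and join all nodes of cell $\nu$ to the first $2hb\nu$ frame nodes.

For every $z$, the degrees in cell $\nu$ lie in $[2hb\nu,\,2hb\nu+hb]$, and the frame degrees are at least $2hb(R+1)$. These ranges are at distance at least $hb$ from one another.

***Proof.* (Parts (a) and (b).)** Let $x$ be a solution. Translate the values in every cell by the corresponding residues of $x$, and fix the frame. This preserves all edges that do not depend on $z$, and it sends $z_j+I_j$ to $z_j+x_j+I_j$. This proves (a). Shifting $I_j$ by one changes two of its elements, which proves (b).

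***Proof.* (Part (c).)** Let $\pi$ be a bijection from $G_z$ to $G_{z'}$ of cost $k=d(G_z,G_{z'})$.

*Step 1: Preserving cells.* We have $\sum_v|\deg_{G_z}v-\deg_{G_{z'}}\pi(v)|\le2k$. So $\pi$ maps at most $2k/(hb)$ core nodes outside their own cells. Redefine it on those nodes to obtain a permutation $\pi'$ of the core that preserves every cell.

Call a core edge of $G_z$ *broken* if $\pi'$ maps it to a non-edge of $G_{z'}$. Each redefined node lies on at most $hb$ core edges, so at most $3k$ edges are broken.

*Step 2: Choosing representatives.* In each variable cell and each equation cell, choose one representative of every value, independently and uniformly. Let $f_2$ count the broken edges between two representatives. Let $f_1$ count the broken edges between a representative and a counter node. Then $\mathbb E[\mu^2f_2+\mu f_1]\le3k$. Fix a choice with $\mu^2f_2+\mu f_1\le3k$. For this choice,
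$$b^2f_2+bf_1\le12h^6k.\tag{6}$$

Let $\phi_{i,p}(a)$ be the value of the image under $\pi'$ of the representative of $a$ in $C_{i,p}$. Define $x_i\in\mathbb Z_Q$ by requiring $x_i\equiv\phi_{i,p}(0)\pmod p$ for all primes $p\mid Q$.

*Step 3: Equations and translations.* In an equation cell for $p$, consider the representative of the zero solution. It is adjacent to the representatives of $0$ in the relevant cells $C_{i,p}$. If none of these edges is broken, its image is a solution with entries $x_i\bmod p$. So every violated equation accounts for an edge counted by $f_2$.

Call an unknown $i$ *spoiled* if, for some $p$, an edge between representatives in $C_{i,p}\cup C'_{i,p}\cup C''_{i,p}$ is broken. If $i$ is not spoiled, following the edges around the three cells gives $\phi_{i,p}(a+1)=\phi_{i,p}(a)+1$. Then $\phi_{i,p}(a)=a+x_i$ for all $a$ and $p$.

Different equations and different unknowns account for different edges. Hence
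$$\operatorname{viol}(x)+\#\{\text{spoiled unknowns}\}\le f_2.\tag{7}$$

*Step 4: Counters.* A spoiled $j\le J$ contributes at most $b^2$ to $|z'-z-\bar x|_1$.

Now let $j$ be unspoiled. Call a node of $X_j\cup Y_j$ *exceptional* if one of its edges to a representative is broken. There are at most $f_1$ exceptional nodes in all the counters together. By the Chinese remainder theorem, $\pi'$ translates every other node of $X_j\cup Y_j$ by $x_j$.

Translation by $x_j$ sends exactly $|z_j'-z_j-x_j|_{Q_j}$ elements of $z_j+I_j$ outside $z'_j+I_j$. Each of the corresponding edges is broken or has an exceptional end. An exceptional node lies on at most $b$ of these edges.

Summing over $j$ and using (7) and (6),
$$b^2\operatorname{viol}(x)+|z'-z-\bar x|_1\le b^2f_2+bf_1+3k\le15h^6k.\qquad∎$$

## D Proof of Lemma 4.2

Throughout, $m$ is sufficiently large in terms of $\beta$.

**Preliminary 1: A code that controls a few large coordinates.** Put $\gamma=2^{-13}$. Take $16$ independent uniform partitions of $[M]$ into blocks of size $32$. Let $D\in\{0,1\}^{(M/2)\times M}$ have the indicator vectors of the blocks as its rows.

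**Lemma D.1.** With probability $1-o(1)$, the following holds for all $Q$ and all $K>0$. If $\chi\in\mathbb Z_Q^M$ satisfies $D\chi=0$, and at most $\gamma M$ of its coordinates have $|\chi_i|_Q>K$, then $|\chi|_\infty\le M^5K$.

*Proof.* Fix $T\subseteq[M]$ of size $t$, where $1\le t\le\gamma M$. In each partition, reveal the positions of the elements of $T$ one at a time. Each element lands in a block already hit with conditional probability at most $31t/(M-t)\le32t/M$. Hence $T$ meets fewer than $12t$ blocks with probability at most $2^{16t}(32t/M)^{4t}$.

The union bound over all such $T$ is
$$\sum_{1\le t\le\gamma M}\big(2^{36}\mathrm e\,(t/M)^3\big)^t=o(1),$$
because the $t$-th term is at most $2^{-t}$ and tends to zero for fixed $t$.

Assume that every such $T$ meets at least $12|T|$ blocks. It has $16|T|$ incidences with blocks, so at least $8|T|$ blocks meet it exactly once. Therefore at least half of the elements of $T$ lie in a block containing no other element of $T$.

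Apply this to the set $T$ of coordinates not yet bounded, starting from the bound $K$ on all other coordinates. By $D\chi=0$, at least half of the coordinates in $T$ are the negative of a sum of $31$ bounded ones. Remove these from $T$, multiply the bound by $31$, and repeat. After at most $\log_2M$ rounds $T$ is empty, and the bound is at most $31^{\log_2M}K\le M^5K$. ∎

The choice of $D$ is the only random part of the preprocessing. From now on we assume that the conclusion of Lemma D.1 holds.

**Preliminary 2: Parameters.** Set
$$b=\lceil m^{1/\beta-1}\rceil,\qquad S=mh^3,\qquad n=20h^2Sb,\qquad\Theta=Mb^2/h^{11}.$$
Then $n=m^{1/\beta+o(1)}$ and $\Theta=n^{2-\beta-o(1)}$.

By Chebyshev's bound, the product of the primes up to $h$ is $2^{\Omega(h)}$, which exceeds every fixed power of $m$. Multiplying unused primes greedily, we obtain three disjoint sets of primes, all at most $h$. The first two have products $K',K''\in(b/h^2,\,b/h]$. The third, $\mathcal P$, has product $\Pi\in(m^c,\,hm^c]$.

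Put $K=K'K''$ and $Q=K\Pi$. Then $b^2/h^4\le K\le b^2$ and $\log Q=O(\log m)$. Also $nKM^6\le m^{4+3/\beta+o(1)}$, while $c-3\ge5+3/\beta$. So the error of a planted vector satisfies
$$|e|_\infty\le\frac Q{nKM^6}.\tag{8}$$

**Construction.** Take one counter for each pair $(i,p)\in[M]\times\mathcal P$. Its modulus is $Kp=(K'p)K''$, a product of two factors that are at most $b$. Define
$$Z=\prod_{i,p}\mathbb Z_{Kp},\qquad\Phi:Z\to\mathbb Z_Q^M,\qquad\Phi(z)_i=\sum_{p\in\mathcal P}\frac Q{Kp}\,z_{i,p}.$$
This is a well-defined homomorphism. It is surjective because the numbers $Q/(Kp)=\Pi/p$ have greatest common divisor $1$. Let
$$\Lambda=\{Bs+D^Tu:\ s\in\mathbb Z_Q^m,\ u\in\mathbb Z_Q^{M/2}\}.$$

Cantor and Kaltofen (1991) give an explicit bilinear algorithm that multiplies polynomials of degree $O(m)$ over any ring with $O(m\log m\log\log m)$ operations. The entries of a Toeplitz matrix-vector product are coefficients of such a product. Fixing one factor gives a linear circuit for each block of $B$. Therefore
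$$\big((x_{i,p}),s,u\big)\longmapsto\Phi(\bar x)-Bs-D^Tu$$
has a linear circuit over $\mathbb Z_Q$ with $O(mh^2)$ gates of fan-in at most two.

Introduce an unknown for every input and gate, an equation for every gate, and equations setting the outputs to zero. Replace each unknown that occurs more than three times by a path of copies linked by equalities. The resulting system meets the conditions of Lemma 4.1 with size bound $S$, where the $x_{i,p}$ are the first unknowns. Moreover,
$$\{\bar x:\ x\text{ is a solution}\}=\Phi^{-1}(\Lambda).\tag{9}$$

Let $G_z$ be the graphs of Lemma 4.1. Set $H_y=G_z$, where $z$ is a preimage of $y$ under $\Phi$, computed by the Euclidean algorithm. By (9) and Lemma 4.1(a), the isomorphism class of $H_y$ depends only on the coset $y+\Lambda$.

***Proof.* (Part (i): Random shifts are far.)** Let $H_w=G_z$ and $H_{w+y}=G_{z'}$, and suppose that their distance is at most $\Theta$. Lemma 4.1(c) gives an assignment $x$ with
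$$\operatorname{viol}(x)\le15M/h^5,\qquad|z'-z-\bar x|_1\le15Mb^2/h^5\le15MK/h.$$
A unit step of a counter changes $\Phi$ by at most $Q/(2K)$ in one coordinate. Hence
$$|y-\Phi(\bar x)|_1\le8MQ/h.\tag{10}$$

The *residual* of $x$ is the vector of values of the left-hand sides of the equations. It has at most $15M/h^5$ nonzero entries, so there are at most $(SQ)^{15M/h^5}\le2^M$ possible residuals. Two assignments with the same residual differ by a solution. By (9), $\Phi(\bar x)$ therefore lies in one of at most $2^M$ fixed cosets of $\Lambda$.

We now cover $\Lambda$ by small balls. There are at most $Q^m\le2^M$ vectors $Bs$. Round each coordinate of $u$ to one of the $h$ values $\lfloor aQ/h\rfloor$, $0\le a<h$, with error at most $Q/h$. Since each row of $D$ has $32$ ones, this changes $D^Tu$ by at most $16MQ/h$ in $|\cdot|_1$.

Together with (10), this places $y$ within distance $24MQ/h$ of a fixed set of at most $4^Mh^{M/2}$ centers.

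If $y$ is this close to a given center, then at least $3M/4$ of its coordinates are within $96Q/h$ of the center's coordinates. For uniform $y$ this has probability at most $2^M(193/h)^{3M/4}$. The total probability is thus at most
$$\big(8\cdot193^{3/4}\,h^{-1/4}\big)^M\le2^{-M}.$$

***Proof.* (Part (ii): Planted shifts are close.)** Let $y=Bs+e$ be planted, so that $H_{w+y}\simeq H_{w+e}$. By (8), we may view each $e_i$ as an integer with $|e_i|\le\Pi$.

For each $p\in\mathcal P$ choose $0\le a_p<p$ with $a_p\Pi/p\equiv e_i\pmod p$. Then
$$e_i-\sum_pa_p\Pi/p=a_0\Pi$$
for an integer $a_0$ with $|a_0|\le h+1$. Fix $p_0\in\mathcal P$ and add $a_0p_0$ to $a_{p_0}$. Now $e_i=\sum_pa_p\Pi/p$ and $\sum_p|a_p|\le3h^2$.

Thus at most $3h^2M$ unit steps of the counters shift $\Phi$ by $e$. By Lemma 4.1(b), each step costs at most two edits.

***Proof.* (Part (iii): Stable representations barely detect planted shifts.)** Put $f_r(w)=g_r(H_w)$, and expand
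$$f_r(w)=\sum_{\chi\in\mathbb Z_Q^M}\hat f_r(\chi)\exp(2\pi\mathrm i\,\chi\cdot w/Q),\qquad\omega(\chi)=\mathbb E_r\|\hat f_r(\chi)\|^2.$$
Each $f_r$ is invariant under translation by $\Lambda$. So $\omega(\chi)=0$ unless $B^T\chi=0$ and $D\chi=0$. By Parseval's identity, for every $v$,
$$\Psi(v):=\mathbb E_{w,r}\|f_r(w+v)-f_r(w)\|^2=\sum_\chi4\sin^2\!\Big(\frac{\pi\,\chi\cdot v}Q\Big)\,\omega(\chi).\tag{11}$$
Since $\Psi(Bs+e)=\Psi(e)$, it remains to bound $\Psi(e)$.

A unit step of counter $(i,p)$ shifts $w$ by $\frac Q{Kp}\mathbf 1_i$ and costs at most two edits. By (11) and the stretch bound,
$$\sum_\chi4\sin^2\!\Big(\frac{\pi\chi_i}{Kp}\Big)\,\omega(\chi)\le2L\qquad\text{for all }i\in[M],\ p\in\mathcal P.\tag{12}$$

Call a coordinate of $\chi$ *large* if $|\chi_i|_Q\ge K/2$. We claim that a large coordinate has $|\chi_i|_{Kp}\ge K/2$ for some $p\in\mathcal P$. Otherwise its representatives modulo the numbers $Kp$ can all be chosen in $(-K/2,K/2)$. They are congruent modulo $K$, so they are equal. Their common value represents $\chi_i$ modulo the least common multiple $Q$ of these numbers, which is a contradiction.

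For this $p$, the inequality $\sin(\pi a)\ge2a$ on $[0,1/2]$ gives
$$4\sin^2\!\Big(\frac{\pi\chi_i}{Kp}\Big)\ge\frac4{p^2}\ge\frac4{h^2}.$$

Call $\chi$ *wide* if it has more than $\gamma M$ large coordinates. Summing (12) over the at most $Mh$ counters gives
$$\frac{4\gamma M}{h^2}\sum_{\chi\text{ wide}}\omega(\chi)\le2LMh.$$
So the wide vectors contribute at most $2h^3L/\gamma=2^{14}h^3L$ to $\Psi(e)$.

If $\chi$ is not wide and $\omega(\chi)>0$, then $D\chi=0$, and Lemma D.1 gives $|\chi|_\infty\le M^5K$. By (8), $|\chi\cdot e|_Q\le Q/n$. The coefficient of $\omega(\chi)$ in $\Psi(e)$ is therefore at most $4\pi^2/n^2$, and it is zero for $\chi=0$.

All edit distances are at most $n^2/2$. So, for independent uniform $w,w'$,
$$\sum_{\chi\ne0}\omega(\chi)=\tfrac12\,\mathbb E\|f_r(w)-f_r(w')\|^2\le Ln^2/4.$$
The vectors that are not wide thus contribute at most $\pi^2L$. Altogether,
$$\Psi(e)\le2^{14}h^3L+\pi^2L\le2^{15}h^3L.\qquad∎$$

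## E Proof of Theorem 2.6 and Theorem 3.3

Suppose that one of the theorems fails for some $\alpha$ and $\varepsilon$. Choose a rational $\beta$ with
$$\alpha<\beta<\min(1,\ \alpha+\varepsilon/2),$$
and take $c,Q,n,\Theta$ from Lemma 4.2. We will solve $\mathrm{RLWE}_c$ faster than Assumption 2.5 allows.

**Preliminary: Changing the modulus.** Let $B_0$ be the stack of the matrices of multiplication by $a_1,\dots,a_h$ in $R_q$. Let $y_0$ be the stack of the coefficient vectors of the $y_i$. Represent all entries in $\{0,\dots,q-1\}$. Each block of $B_0$ is Toeplitz.

Draw $\xi$ uniformly from $\{0,\dots,Q-1\}^M$, and define entrywise
$$B=\lfloor QB_0/q\rfloor,\qquad y=\lfloor(Qy_0+\xi)/q\rfloor.$$
The blocks of $B$ are again Toeplitz.

If $y_0$ is uniform, then $Qy_0+\xi$ is uniform in $\{0,\dots,qQ-1\}^M$. So $y$ is uniform in $\mathbb Z_Q^M$.

In the other case, $y_0=B_0s+e_0+qk$ over the integers, with $\|s\|_\infty,\|e_0\|_\infty\le m^2$. Then
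$$y-Bs-Qk=\Big(\frac QqB_0-B\Big)s+\frac Qqe_0+\Big(y-\frac Qqy_0\Big).$$
Each entry on the right has absolute value at most $m^3+(m^2+1)Q/q+1$. Since $q,Q\ge m^c$, this is at most $4m^{3-c}Q$. So $y$ is planted.

Now apply Lemma 4.2 to $B$. Its preprocessing fails with probability $o(1)$, and below we assume that it succeeds.

***Proof of Theorem 2.6.*** Let $g$ be an expressive representation with running time $2^{O(n^\alpha)}$ and stretch $L=O(n^{2-\alpha-\varepsilon})$. Draw a seed $r$ and a uniform $w\in\mathbb Z_Q^M$. Accept if and only if
$$\|g_r(H_w)-g_r(H_{w+y})\|^2\le\Theta.$$

If $y$ is uniform, then expressivity and Lemma 4.2(i) bound the acceptance probability by $2^{-M}$. If $y$ is planted, then Lemma 4.2(iii) and Markov's inequality bound the rejection probability by
$$2^{15}h^3L/\Theta\le n^{\beta-\alpha-\varepsilon+o(1)}=o(1).$$

The running time is $2^{O(n^\alpha)}\operatorname{poly}(m,\log q)\le2^{m^{\alpha/\beta+o(1)}}\operatorname{poly}(\log q)$. Since $\alpha/\beta<1$, this contradicts Assumption 2.5. ∎

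***Proof of Theorem 3.3.*** Take a universal canonization with running time $2^{O(n^\alpha)}$ and stretch $L=O(n^{2-2\alpha-\varepsilon})$ on datasets of two graphs. Run it on $(H_0,H_y)$, and accept if and only if the two labeled edge sets differ in at most $\Theta$ pairs.

If $y$ is uniform, then (1) and Lemma 4.2(i) bound the acceptance probability by $2^{-M}$. If $y$ is planted, then Lemma 4.2(ii) and Markov's inequality bound the rejection probability by
$$6h^2ML/\Theta\le n^{2\beta-2\alpha-\varepsilon+o(1)}=o(1).$$

The running time has the same bound as before, which again contradicts Assumption 2.5. ∎
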